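\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,mathtools,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{rem}{Remark}
\newtheorem{defin}{Definition}
\newenvironment{pf}{\smallbreak\noindent{\it Proof. }}{\hfill$\Box$\smallbreak}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\ldef}{\coloneqq}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf Finite Termination of Generalized Alternating Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized alternating projections onto two subspaces converge linearly, and
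F\"alt and Giselsson showed that the best constant relaxation for a given
Friedrichs angle $\theta_F$ is $\alpha^*=2/(1+\sin\theta_F)$. We ask how much
relaxation is needed for the method to stop exactly at the solution, from every
starting point, when the parameters may change between steps. For two subspaces
the threshold is again $\alpha^*$. Up to this value we find the smallest possible
error after any number of steps, and above it we give an explicit terminating
schedule of nearly minimal length. For any finite family of subspaces of $\R^n$,
we prove that the threshold is strictly less than $2$. Thus the projection onto
the intersection is always a finite cyclic product of relaxed projections with
parameters in $(0,2)$. For independent hyperplanes, which covers the Kaczmarz
method and successive over-relaxation, the threshold is at most $2/(1+\sigma)$,
where $\sigma$ is the smallest singular value of the matrix of unit normals. This
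holds in every dimension and is sharp up to a factor $\sqrt2$ in $\sigma$.
\end{abstract}

\section{Introduction}

Projection methods look for a common point of several sets by treating one set
at a time. In generalized alternating projections (GAP), which go back
to~\cite{Agmon,MS}, each projection is relaxed by a parameter. The Kaczmarz
method and successive over-relaxation (SOR) are the case of hyperplanes. The
parameters are normally kept in $(0,2)$. Every step is then an averaged
operator, so a periodic schedule that visits all the sets converges for
arbitrary closed convex sets with a common point.

For two subspaces, the method has been studied through its linear rate.
Bauschke et al.~\cite{BBNPW} optimized one parameter at a time. F\"alt and
Giselsson~\cite{FG} optimized them jointly, given the Friedrichs angle
$\theta_F$, and found the relaxation and rate
\begin{equation}\label{eq:star}
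\alpha^*=\frac{2}{1+\sin\theta_F},\qquad
\gamma^*=\frac{1-\sin\theta_F}{1+\sin\theta_F}.
\end{equation}
These correspond to Young's formulas for SOR~\cite{Young}. Peng and
Yin~\cite{PY} improved the rate by also using the largest principal angle, with
no upper limit on the parameters. More recent work treats nonstationary
variants~\cite{LWZ}, Chebyshev acceleration~\cite{ZC}, and the exact complexity
of methods that may combine all previous projections freely~\cite{Han}. The
standard finite termination results for relaxed projections, such
as~\cite{MS,KRZ}, assume an interior point and do not apply to subspaces.

In this paper, we ask when GAP can reach the intersection of subspaces
\emph{exactly}. We fix an upper bound $\omega$ on the parameters, let them vary
between steps, and determine whether some finite product of relaxed projections
equals the projection onto the intersection. This happens above a threshold
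$\omega_c$, which to our knowledge has not been studied. We prove the following.
\begin{itemize}
\item For two subspaces, $\omega_c=\alpha^*$. For $\omega\le\alpha^*$ we find the
best schedule of each length. For $\omega>\alpha^*$ we construct a terminating
schedule whose length is minimal up to a logarithm of the number of principal
angles (Theorems~\ref{thm:threshold} and~\ref{thm:length}).
\item For any finite number of subspaces, $\omega_c<2$. Above the threshold,
termination is possible in the usual cyclic order. At or below it, no schedule
converges superlinearly (Theorem~\ref{thm:general}).
\item For independent hyperplanes, $\omega_c\le2/(1+\sigma)$ in every dimension.
Unlike Young's formula, this requires no structure in the matrix
(Theorem~\ref{thm:hyper}).
\end{itemize}

The schedules depend on the subspaces, and we do not propose them as a
replacement for Krylov methods. Our aim is to determine what relaxation alone
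can achieve inside the range where it is safe for convex problems. Earlier
terminating schemes are compared with ours in Section~\ref{sec:comparison}.

\section{Preliminaries}

We use the Euclidean inner product on $\R^n$ and the induced operator norm. Let
$\U_1,\dots,\U_m$ be linear subspaces with intersection $\M\neq\R^n$. Write
$P_i$ for the orthogonal projection onto $\U_i$, and let $Q_i\ldef I-P_i$ and
$R_i\ldef P_i-Q_i$. The relaxed projection is
\[
P_i^\alpha\ldef(1-\alpha)I+\alpha P_i=P_i+(1-\alpha)Q_i .
\]
It is symmetric, fixes $\M$ pointwise and leaves $\M^\perp$ invariant. Affine
subspaces with a common point reduce to this setting by a translation.
Throughout,
\[
\omega=\frac{2}{1+s}\in(1,2],\qquad s\in[0,1),\qquad
\beta\ldef\omega-1=\frac{1-s}{1+s}.
\]

\begin{defin}
An \emph{$\omega$-product} of length $N\ge0$ is a matrix
$W=P_{i_{N-1}}^{\alpha_{N-1}}\cdots P_{i_0}^{\alpha_0}$ with arbitrary indices
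and all $\alpha_k\in[0,\omega]$. It is \emph{exact} if $W=P_\M$.
\end{defin}

\begin{defin}
Let $e_N(\omega)$ be the minimum of $\norm{W-P_\M}$ over the $\omega$-products of
length $N$. Let $N(\omega)\le\infty$ be the least length of an exact
$\omega$-product. The \emph{termination threshold} is
$\omega_c\ldef\inf\{\omega\in(1,2]: N(\omega)<\infty\}$.
\end{defin}

\begin{fact}\label{fct:planes}
(See \cite[Prop.~3.4]{BBNPW}.) For two subspaces $\U,\V$, the space $\R^n$ is the
orthogonal sum of $\U\cap\V$, $\U\cap\V^\perp$, $\U^\perp\cap\V$,
$\U^\perp\cap\V^\perp$ and one plane for each principal angle
$\theta\in(0,\pi/2)$, counted with multiplicity. On this plane, $P_\U$ and $P_\V$
act as $uu^T$ and $vv^T$, for unit vectors $u,v$ in the plane with
$\ip uv=\cos\theta$.
\end{fact}

\begin{fact}\label{fct:obr}
(Obrechkoff~\cite{Obr}, see also~\cite{BE}.) Let $\psi\in(0,\pi/2)$. A nonzero
polynomial of degree at most $d$ with nonnegative coefficients has at most
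$2d\psi/\pi$ roots in $\{\zeta\neq0:|\arg\zeta|\le\psi\}$.
\end{fact}

\section{Terminating parameters for two subspaces}\label{sec:two}

Consider two subspaces $\U,\V$, and let $\theta_F=\theta_1<\dots<\theta_r$ be
their \emph{distinct} principal angles in $(0,\pi/2)$. We assume $r\ge1$, since
otherwise $P_\U P_\V$ is already exact.

The interval $[-\beta,1]$ is closed under multiplication, so adjacent factors
that use the same subspace can be merged. After padding with zero parameters,
every $\omega$-product $W$ becomes an alternating one of the same length $N$.

Take a plane with angle $\theta$, and let $w_k\in\{u,v\}$ span the line used by
factor $k$. Apply the factors to $x^0=w_0$, giving iterates $x^k$, and put
$q_k\ldef\ip{x^k}{w_k}=\ip{x^{k+1}}{w_k}$. Since $w_{k+1}=w_{k-1}$,
\begin{equation}\label{eq:rec}
q_0=1,\qquad q_1=\cos\theta,\qquad
q_{k+1}=\alpha_k\cos\theta\;q_k+(1-\alpha_k)q_{k-1}.
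\end{equation}
Hence
\begin{equation}\label{eq:entry}
\ip{Ww_0}{w_{N-1}}=q_{N-1}(\theta),
\end{equation}
which does not depend on the first or the last parameter. If both of these
equal $1$, then $W=q_{N-1}(\theta)\,w_{N-1}w_0^T$ on the plane.

Let $p_k$ be the solution of~\eqref{eq:rec} when every $\alpha_k=\omega$. In
terms of the Chebyshev polynomials $\mathsf T_k$ and $\mathsf U_k$ of the first
and second kind,
\begin{equation}\label{eq:cheb}
p_k(\theta)=\beta^{k/2}\big((1-s)\mathsf T_k(z)+s\,\mathsf U_k(z)\big),\qquad
z=\frac{\cos\theta}{\sqrt{1-s^2}}.
\end{equation}
Indeed, the two sides agree for $k=0,1$, and they satisfy the same recurrence
because $\omega\cos\theta=2z\sqrt\beta$.

\begin{thm}\label{thm:threshold}
For two subspaces, an exact $\omega$-product exists if and only if
$\omega>\alpha^*$. If $\omega\le\alpha^*$ and $N\ge2$, then
$e_N(\omega)=p_{N-1}(\theta_F)$, and the minimum is attained by the alternating
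product with parameters $1,\omega,\dots,\omega,1$. In particular,
\[
e_N(\alpha^*)=\big(1+(N-1)\sin\theta_F\big)(\gamma^*)^{(N-1)/2}.
\]
\end{thm}
The proof is given in Appendix~\ref{app:threshold}.

We next describe a terminating schedule. Let $\omega>\alpha^*$, that is,
$s<\sin\theta_F$. For $j=1,\dots,r$ define
\begin{equation}\label{eq:kj}
\psi_j\ldef\arccos\frac{\cos\theta_j}{\sqrt{1-s^2}},\qquad
\delta_j\ldef\arctan(s\cot\psi_j),\qquad
k_j\ldef\left\lceil\frac{\pi/2+\delta_j}{\psi_j}\right\rceil .
\end{equation}
Here $0<\psi_1<\dots<\psi_r<\pi/2$, so $k_j\ge2$. The block of $k_j$ parameters
\[
B_j\ldef(\underbrace{\omega,\dots,\omega}_{k_j-2},\,\eta_j,\,1),\qquad
\eta_j\ldef\frac{p_{k_j-2}(\theta_j)}
{p_{k_j-2}(\theta_j)-\cos\theta_j\;p_{k_j-1}(\theta_j)},
\]
is designed to remove the planes with angle $\theta_j$.

\begin{thm}\label{thm:length}
Let $\alpha^*<\omega\le2$. Then $\eta_j\in(1,\omega]$, and the alternating
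product with parameters $1,B_1,\dots,B_r,1$ is exact. Moreover,
\begin{equation}\label{eq:length}
1+\max\Big\{k_1,\ \frac\pi2\max_{j}\frac{j}{\psi_j}\Big\}
\ \le\ N(\omega)\ \le\ 2+\sum_{j=1}^rk_j\ \le\ 2(1+\ln r)N(\omega).
\end{equation}
For fixed subspaces and $\omega\downarrow\alpha^*$,
\[
N(\omega)=\pi\sqrt{\frac{\gamma^*}{(\omega-\alpha^*)\sin\theta_F}}+O(1).
\]
\end{thm}
The proof is given in Appendix~\ref{app:length}.

For $\omega=2$ we have $\psi_j=\theta_j$ and $k_j=\lceil\pi/(2\theta_j)\rceil$.
Letting the angles cluster at $\theta_F$ in~\eqref{eq:length} shows that the
largest value of $N(2)$, for given $r$ and $\theta_F$, is
$\pi r/(2\theta_F)+O(r)$.

\begin{rem}
The GAP operator in~\cite{FG} is $(1-\alpha)I+\alpha
P_\U^{\alpha_2}P_\V^{\alpha_1}$, with a third parameter $\alpha\in(0,1]$. This
parameter does not lower the threshold. A product of $K$ such operators, with
varying parameters and $\alpha_1,\alpha_2\in[0,\omega]$, is a convex combination
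of alternating $\omega$-products of length $2K$ that all begin with $\V$. Our
lower bounds use only~\eqref{eq:entry} and Lemma~\ref{lem:convex}, which pass to
such combinations. They therefore hold with $N=2K$.
\end{rem}

\section{Terminating parameters for several subspaces}\label{sec:many}

For $m\ge3$ there is no decomposition into planes. We use instead that the
transpose of an $\omega$-product is an $\omega$-product. This reduces termination
to the problem of turning a single vector far enough away from one subspace.

\begin{prp}\label{prp:criterion}
For $\omega\in(1,2]$, the following are equivalent.
\begin{enumerate}[(a)]
\item There is an exact $\omega$-product.
\item $e_N(\omega)\le(1-1/\omega)^{N/2}$ for some $N\ge1$.
\item For every nonzero $x\in\M^\perp$ there are an $\omega$-product $W$ and an
index $i$ with $\ip{P_i^\omega Wx}{Wx}\le0$.
\end{enumerate}
If they hold for $\omega$, they also hold for some $\omega'\in(1,\omega)$.
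\end{prp}
\begin{pf}
Clearly (a) implies (b). Suppose that (c) fails for $x$. Then every vector
$y=Wx$ satisfies $\omega\norm{P_iy}^2>(\omega-1)\norm y^2$ for all $i$, so
\[
\norm{P_i^\alpha y}^2\ge\norm{P_iy}^2>(1-1/\omega)\norm y^2
\]
for every $\alpha$. By induction on $N$, (b) fails.

Assume (c), and let $E$ be an $\omega$-product of least rank. If $E\M^\perp$
contained a nonzero vector, Lemma~\ref{lem:rank} in the appendix would give an
$\omega$-product of smaller rank. Hence $E=P_\M$, which is (a).

Finally, multiply the parameters of an exact product of length $N$ by
$\omega'/\omega$. This shows that $e_N(\omega')\to0$ as $\omega'\uparrow\omega$,
so (b) holds for $\omega'$ close to $\omega$.
\end{pf}

\begin{thm}\label{thm:general}
Every finite family of subspaces of $\R^n$ has $\omega_c<2$.
\begin{enumerate}[(i)]
\item If $\omega_c<\omega\le2$, there are $K\in\mathbb N$ and parameters
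$\alpha_{k,i}\in(0,\omega]$ such that
\[
P_\M=S_K\cdots S_1,\qquad S_k=P_m^{\alpha_{k,m}}\cdots P_1^{\alpha_{k,1}}.
\]
\item If $1<\omega\le\omega_c$, then $e_N(\omega)>(1-1/\omega)^{N/2}$ for every
$N\ge1$.
\end{enumerate}
\end{thm}
The proof is given in Appendix~\ref{app:general}. It gives no explicit bound on
$2-\omega_c$ or on $K$. For hyperplanes we can bound both the threshold and, when
the order is free, the length.

\begin{thm}\label{thm:hyper}
Let $\U_i=a_i^\perp$ for linearly independent unit vectors $a_1,\dots,a_m$, and
let $\sigma^2$ be the smallest eigenvalue of their Gram matrix, with $\sigma>0$.
Then
\[
\omega_c\le\frac{2}{1+\sigma}\qquad\text{and}\qquad
N(2)\le\frac{3m^5}{\sigma^2}.
\]
\end{thm}
The proof is given in Appendix~\ref{app:hyper}. If the normals are dependent,
the theorem can be applied to any basis chosen among them.

\begin{rem}
Two hyperplanes at angle $\theta_F$ have $\sigma^2=1-\cos\theta_F$, so
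$\sin\theta_F=\sigma\sqrt{2-\sigma^2}$. Adding further normals, orthogonal to
these two and to each other, changes neither $\sigma$ nor $\omega_c$. By
Theorem~\ref{thm:threshold}, the largest threshold for given $\sigma$ and
$m\ge2$ therefore lies between $2/(1+\sqrt2\sigma)$ and $2/(1+\sigma)$.
\end{rem}

\begin{rem}
Let $G$ be the Gram matrix and write $x=\sum_iy_ia_i$. Then $P_i^\alpha$ replaces
$y_i$ by $y_i-\alpha(Gy)_i$, which is the error recursion of point SOR. Every
positive definite matrix with unit diagonal is such a Gram matrix. Hence, if
$2/(1+\sqrt{\lambda_{\min}(G)})<\omega\le2$, there is one finite sequence of
parameters in $(0,\omega]$, one for each coordinate update, with which cyclic SOR
solves $Gy=b$ exactly for all $b$ and all starting points.
\end{rem}

\section{Comparison with other terminating methods}\label{sec:comparison}

Without a bound on the parameters, termination for two subspaces is classical.
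The factor $P_\V P_\U^{\alpha}P_\V$ with $\alpha=1/\sin^2\theta_j$ removes the
angle $\theta_j$, as in Richardson's method with reciprocal
eigenvalues~\cite{Young}. For a single angle this corresponds to the zero rate
in~\cite{PY}. The parameter exceeds $2$ when $\theta_j<\pi/4$, and the factor
amplifies directions with angle near $\pi/2$ by about $\cot^2\theta_j$.
Conjugate gradients and the methods in~\cite{Han} also need only $O(r)$
projections, but they combine several stored vectors.

The schedule in Theorem~\ref{thm:length} is longer, and~\eqref{eq:length} shows
that this cannot be avoided when the angles are small. In return, every step is
nonexpansive, so errors made in individual steps are never amplified. The
schedule also tolerates inexact angles. Block $j$ contributes a trigonometric
polynomial $q_{k_j}(\theta)$ of degree at most $k_j$, which is bounded by $1$ and
vanishes at $\theta_j$. Suppose that each true angle in $(0,\pi/2)$ is within
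$\epsilon$ of a design angle. Bernstein's inequality then gives
$\norm{W-P_\M}\le\epsilon\max_jk_j$.

Variable parameters for SOR were used by Sheldon~\cite{Sheldon}, who started
with an unrelaxed sweep, and in the cyclic Chebyshev method of Golub and
Varga~\cite{GV}. Recurrences of the form~\eqref{eq:rec} are standard there. Those
schedules improve the transient and keep the rate $\gamma^*$. For $\omega=2$, a
block $B_j$ is a real analogue of exact quantum search~\cite{BHMT}, where
reflections are followed by one adjusted step. A transition between oscillating
and overdamped search is described in~\cite{Mizel}.

For more than two subspaces, the closest results that we know concern special
hyperplanes. Eaton and Perlman~\cite{EP} use finite sequences of relaxed
projections onto the mirrors of a finite reflection group. In distributed
averaging, the hyperplanes are $\{x_i=x_j\}$. Unrelaxed projections onto these
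can reach the average only if the number of nodes is a power of
two~\cite{Shi}, while suitable stochastic matrices reach it on every connected
graph~\cite{HSJ}. Theorem~\ref{thm:general} needs no finite group, no
nonnegativity and no restriction on the codimensions.

\section{Adaptive choice of the parameters}\label{sec:adaptive}

For two subspaces and a given starting point, the angles need not be known in
advance. The squared step lengths of ordinary alternating projections are
moments of a spectral measure, see e.g.~\cite[Lem.~3.6]{Han}, so Prony's method
recovers the angles that matter.

\begin{prp}
Let $x^1=P_\V x^0$, $x^2=P_\U x^1$, and so on. After at most $2r+3$ projections,
the step lengths determine all angles $\theta_j$ in whose planes the iterate has
a nonzero component. Knowledge of $r$ is not required.
\end{prp}
\begin{pf}
By Fact~\ref{fct:planes}, for $k\ge1$,
\[
d_k\ldef\norm{x^{k+2}-x^{k+1}}^2=\sum_j\rho_j\cos^{2k}\theta_j ,
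\]
where $\rho_j>0$ for the angles in question and $\rho_j=0$ for the others. Let
there be $r'\le r$ such angles. Identify $b\in\R^{l+1}$ with the polynomial
$b(t)=\sum_k b_kt^k$. The Hankel matrix $H_l=(d_{i+k+1})_{i,k=0}^l$ satisfies
\[
\ip{H_lb}{b}=\sum_j\rho_j\cos^2\theta_j\;b(\cos^2\theta_j)^2 .
\]
It is first singular at $l=r'$, and its kernel is then spanned by the polynomial
whose roots are the desired values $\cos^2\theta_j$. Forming $H_{r'}$ uses the
iterates up to $x^{2r'+3}$.
\end{pf}

One can now choose $s>0$ below the sine of the smallest detected angle and run
the schedule of Theorem~\ref{thm:length} for the detected angles. The result is
a GAP iteration with parameters in $[1,2)$ that reaches $P_\M x^0$ in finitely
many steps, with no prior information. This is a statement about exact
arithmetic, since the matrices $H_l$ can be very ill-conditioned.

\section{Example}

Take two lines in $\R^2$ at angle $\pi/6$, so that $\alpha^*=4/3$ and
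$\gamma^*=1/3$. With parameters at most $4/3$, no schedule terminates, and the
least error after seven projections is $e_7(4/3)=4/27$.

For $\omega=3/2$ and $c=\sqrt3/2$, the recurrence~\eqref{eq:rec} gives
\[
(p_0,\dots,p_6)=\Big(1,\ c,\ \frac58,\ \frac{7c}{16},\ \frac{23}{128},\
\frac{13c}{256},\ -\frac{67}{2048}\Big).
\]
Thus $k_1=6$ and $\eta_1=184/145$. The seven parameters
\[
1,\ \tfrac32,\ \tfrac32,\ \tfrac32,\ \tfrac32,\ \tfrac{184}{145},\ 1
\]
send every point to the origin. By~\eqref{eq:length}, no shorter schedule with
parameters at most $3/2$ does so.

\section{Conclusions}

Relaxed projections with parameters in $(0,2)$ can solve every finite-dimensional
subspace intersection problem exactly. For two subspaces, the optimal constant
parameter of F\"alt and Giselsson is precisely the value that must be exceeded.
For hyperplanes, a bound of the same form holds in every dimension.

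Two questions remain open. One is the order of $N(\omega)$ within the logarithmic
gap in~\eqref{eq:length}. The other is whether, for general subspaces,
$2-\omega_c$ has a positive lower bound that depends only on $m$ and on the
smallest nonzero eigenvalue of $\sum_iQ_i$.

\appendix
\section{Appendix}

\subsection{Lemmas}

\begin{lem}\label{lem:convex}
For an alternating $\omega$-product of length $N\ge1$ on two subspaces, $q_{N-1}$
is a convex combination of $p_0,\dots,p_{N-1}$, with weights that do not depend
on $\theta$.
\end{lem}
\begin{pf}
The case $N=1$ is trivial. Otherwise set the first and last parameters to zero,
which does not change~\eqref{eq:entry}. Let $A=P_\U^\omega$ and $B=P_\V^\omega$.
Each of the other $N-2$ factors is a convex combination of $I$ and one of these
two letters. Moreover,
\[
AA=\beta I+(1-\beta)A,\qquad BB=\beta I+(1-\beta)B .
\]
The product is therefore a convex combination of alternating words $Z$ in $A$ and
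$B$ of length at most $N-2$, with weights that depend only on the parameters.

In $\ip{Zw_0}{w_{N-1}}$, delete the rightmost letter if it fixes $w_0$, and then
the leftmost letter if it fixes $w_{N-1}$. If nothing remains, the value is $p_0$
or $p_1$. If $l\ge1$ letters remain, they are the interior factors of an
alternating product of length $l+2$ that starts at the line of $w_0$ and ends at
the line of $w_{N-1}$. By~\eqref{eq:entry} the value is $p_{l+1}$, and
$l+1\le N-1$.
\end{pf}

\begin{lem}\label{lem:rank}
Let $E$ and $W$ be $\omega$-products, and suppose that
$\ip{P_i^\omega Wx}{Wx}\le0$ for some nonzero $x\in E\M^\perp$. Then
$E^TW^TP_i^\alpha WE$ has smaller rank than $E$ for some $\alpha\in[0,\omega]$.
\end{lem}
\begin{pf}
Consider the quadratic form $y\mapsto\ip{P_i^\alpha Wy}{Wy}$ on $E\M^\perp$. Its
smallest eigenvalue is continuous in $\alpha$, nonnegative at $\alpha=0$ and
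nonpositive at $\alpha=\omega$. So it is zero for some $\alpha$. There is then a
nonzero $y\in E\M^\perp$ for which $W^TP_i^\alpha Wy$ is orthogonal to
$E\M^\perp$. This vector is also orthogonal to $\M$, so it lies in $\ker E^T$.
Hence $E^TW^TP_i^\alpha W$ is not injective on the range of $E$.
\end{pf}

The next lemma shows that an invariant cone forces a small singular value. The
test vector in its proof is the fixed point of Vinberg's duality map for the
cone~\cite{Vinberg}.

\begin{lem}\label{lem:cone}
In the setting of Theorem~\ref{thm:hyper}, let $J\subset\{1,\dots,m\}$. Let
$\K\ne\{0\}$ be a closed convex cone in $\operatorname{span}\{a_i:i\in J\}$ that
contains no line. If $P_i^\omega\K\subset\K$ for all $i\in J$, then
$\sigma\le s$.
\end{lem}
\begin{pf}
Let $\E=\operatorname{span}\K$ and $d=\dim\E$. Since
$z-P_i^\omega z=\omega\ip{a_i}{z}a_i$, each $a_i$ with $i\in J$ either lies in
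$\E$ or is orthogonal to $\E$. By independence, at most $d$ of them lie in $\E$.
We will find $x\in\E$ with
\begin{equation}\label{eq:center}
\norm x^2=d,\qquad |\ip{a_i}{x}|\le s\quad(i\in J).
\end{equation}
The Gram matrix of $(a_i)_{i\in J}$ is a principal submatrix of the full one, so
its eigenvalues are at least $\sigma^2$. As $x$ lies in the span of these
vectors, we then get $\sigma^2d\le\sum_{i\in J}\ip{a_i}{x}^2\le ds^2$, as
required.

\emph{Choice of $x$.} For $x\in\E$ let $\Phi(x)=\int_\K e^{-\ip xz}\,dz$, with
Lebesgue measure on $\E$. Let $\Omega$ be the set of $x\in\E$ with $\ip xz>0$ for
all nonzero $z\in\K$. It is open, and it is nonempty because $\K$ contains no
line. On $\Omega$, the function $\Phi$ is finite and may be differentiated under
the integral sign. If $x\notin\Omega$, then $\K$ contains a half-infinite solid
cylinder on which the integrand is bounded away from zero, so $\Phi(x)=\infty$.

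By Fatou's lemma, $\Phi$ is lower semicontinuous. Also,
$\Phi(x)\ge\norm x^{-d}\int_\K e^{-\norm z}dz$. Hence
$\ln\Phi(x)+\norm x^2/2$ has a minimizer $x\in\Omega$. The gradient vanishes
there, which says that
\[
x=\mathbb EZ,
\]
where $Z$ has density $e^{-\ip xz}/\Phi(x)$ on $\K$. Since
$\Phi(\lambda x)=\lambda^{-d}\Phi(x)$, minimality in $\lambda$ gives
$\norm x^2=d$.

\emph{The inner products.} Let $a=\pm a_i\in\E$ with $i\in J$, and suppose that
$t\ldef\ip ax>0$. Write points of $\E$ as $w+\xi a$ with $w\perp a$. A nonempty
slice $\{\xi:w+\xi a\in\K\}$ is a closed interval that is mapped into itself by
$\xi\mapsto-\beta\xi$. It is bounded, because $\beta>0$ and $\K$ contains no
line. Write it as $[b-l,b+l]$. The inequality $-\beta(b+l)\ge b-l$ gives
$b\le sl$.

Given $w$, the coordinate $\xi$ of $Z$ has density proportional to $e^{-t\xi}$
on the slice, and $l>0$ almost surely. With $\nu=tl$,
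\[
t\,\mathbb E[\xi\mid w]=tb+1-\nu\coth\nu\le s\nu+1-\nu\coth\nu .
\]
We claim that the right side is at most $s^2$. If $\nu\ge2$, then $1+s\nu-s^2$
increases with $s\in[0,1]$, so it is at most $\nu\le\nu\coth\nu$. If $\nu\le2$,
then $1+s\nu-s^2\le1+\nu^2/4\le\nu\coth\nu$. The last inequality holds because
\[
\frac{\nu\coth\nu-1}{\nu^2}=\sum_{k\ge1}\frac{2}{\nu^2+k^2\pi^2}
\]
is decreasing and equals $(2\coth2-1)/4>1/4$ at $\nu=2$. Averaging over $w$ gives
$t^2=t\,\mathbb E\xi\le s^2$, which proves~\eqref{eq:center}.
\end{pf}

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

Existence for $\omega>\alpha^*$ is part of Theorem~\ref{thm:length}, which is
proved independently below. Let $\omega\le\alpha^*$. Then
$z_F\ldef\cos\theta_F/\sqrt{1-s^2}\ge1$. On $[0,z_F]$, both $|\mathsf T_k|$ and
$|\mathsf U_k|$ are largest at $z_F$, where both polynomials are at least $1$.
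By~\eqref{eq:cheb},
\begin{equation}\label{eq:dominate}
p_k(\theta_F)\ge\beta^{k/2}>0,\qquad
|p_k(\theta_j)|\le p_k(\theta_F)\quad\text{for all }j .
\end{equation}
The recurrence can be written as
\[
p_{k+1}-p_k=\beta(p_k-p_{k-1})-\omega(1-\cos\theta)p_k .
\]
Since $p_1<p_0$, it follows that $p_k(\theta_F)$ decreases with $k$.
By~\eqref{eq:entry} and Lemma~\ref{lem:convex}, every $\omega$-product of length
$N$ satisfies
\[
\norm{W-P_\M}\ge q_{N-1}(\theta_F)\ge p_{N-1}(\theta_F)>0 .
\]

Now take the parameters $1,\omega,\dots,\omega,1$, starting with $\V$. On a plane
with angle $\theta_j$, the product has norm $|p_{N-1}(\theta_j)|$. It vanishes on
$\U\cap\V^\perp$ and $\U^\perp\cap\V^\perp$. On $\U^\perp\cap\V$ it is zero for
even $N$ and multiplication by $(-\beta)^{(N-1)/2}$ for odd $N$.
By~\eqref{eq:dominate}, it attains the lower bound.

For $\omega=\alpha^*$ we have $s=\sin\theta_F$, $\beta=\gamma^*$ and $z_F=1$. The
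last formula follows from $\mathsf T_k(1)=1$ and $\mathsf U_k(1)=k+1$.
\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:length}}\label{app:length}

\emph{The schedule.} With $z=\cos\psi_j$, formula~\eqref{eq:cheb} becomes
\[
p_k(\theta_j)=\beta^{k/2}\big(\cos k\psi_j+s\cot\psi_j\sin k\psi_j\big)
=\beta^{k/2}\,\frac{\cos(k\psi_j-\delta_j)}{\cos\delta_j}.
\]
Since $0\le\delta_j<\pi/2$ and $\psi_j<\pi/2$, we get
\begin{equation}\label{eq:sign}
p_k(\theta_j)>0\quad(0\le k<k_j),\qquad p_{k_j}(\theta_j)\le0 .
\end{equation}
Consider the block $B_j$ together with the parameter $1$ that precedes it, and
replace $\eta_j$ by a variable $\eta$. On a plane with angle $\theta_j$, this
product is a multiple of a rank-one matrix, with coefficient
\[
q_{k_j}=\eta\cos\theta_j\;p_{k_j-1}(\theta_j)+(1-\eta)p_{k_j-2}(\theta_j).
\]
By~\eqref{eq:sign}, this affine function of $\eta$ is positive at $1$ and
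nonpositive at $\omega$. Its root $\eta_j$ thus lies in $(1,\omega]$. The planes
are invariant under all factors, so the full product vanishes on every plane. Its
last two factors are $P_\U$ and $P_\V$ in some order, so it also vanishes on
$\U\cap\V^\perp$, $\U^\perp\cap\V$ and $\U^\perp\cap\V^\perp$. It is therefore
exact, and its length is $2+\sum_jk_j$.

\emph{The lower bounds.} An exact product of length $N=L+1$ has $q_L(\theta_j)=0$
for every $j$. Lemma~\ref{lem:convex} and~\eqref{eq:sign} give $L\ge k_1$. Next,
\[
\mathsf T_k(\cos\psi)=\cos k\psi,\qquad
\mathsf U_k(\cos\psi)=\sum_{l=0}^k\cos\big((k-2l)\psi\big).
\]
By Lemma~\ref{lem:convex} and~\eqref{eq:cheb}, there are $b_k\ge0$, not all zero,
such that $q_L(\theta_j)=\sum_{k=0}^Lb_k\cos k\psi_j$ for every $j$. The
polynomial $\sum_kb_k(\zeta^{L+k}+\zeta^{L-k})$ has degree at most $2L$ and
vanishes at $e^{\pm\mathrm i\psi_1},\dots,e^{\pm\mathrm i\psi_j}$.
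Fact~\ref{fct:obr} gives $2j\le4L\psi_j/\pi$. This proves the first inequality
in~\eqref{eq:length}.

\emph{Comparison of the bounds.} Since $s\le1$, we have
$\delta_j\le\pi/2-\psi_j$. Hence $k_j\le\pi/\psi_j\le2(N(\omega)-1)/j$, and
summing over $j$ gives the last inequality in~\eqref{eq:length}.

Let $\omega\downarrow\alpha^*$. Then $\psi_1\to0$ and
$\delta_1=\pi/2-O(\psi_1)$, while $k_2,\dots,k_r$ stay bounded. Thus
$N(\omega)=\pi/\psi_1+O(1)$. The asymptotic formula follows from
\[
\sin^2\psi_1=\frac{\sin^2\theta_F-s^2}{1-s^2}
=\frac{\sin\theta_F}{\gamma^*}(\omega-\alpha^*)+O\big((\omega-\alpha^*)^2\big).
\]
\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

Step 1 uses the enlargement technique of Jurdjevic and Kupka~\cite{JK} from
geometric control. Step 2 is a form of Krener's accessibility
argument~\cite{Krener}.

\medskip\noindent\textbf{Step 1: an exact $2$-product exists.}
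The $P_i$ are symmetric, so $\M^\perp$ is an orthogonal sum of minimal nonzero
subspaces that are invariant under all of them. If each summand is annihilated by
some $2$-product, the concatenation of these products is exact. We may therefore
restrict to one summand. That is, we assume that $\M=\{0\}$ and that the $P_i$
have no common invariant subspace other than $\{0\}$ and $\R^n$.

Let $\mathcal Y$ be the set of $y$ such that $\ip{R_iWy}{Wy}\ge0$ for all $i$ and
all $2$-products $W$. By Proposition~\ref{prp:criterion}, it suffices to show
that $\mathcal Y=\{0\}$. Define
\[
\mathcal S\ldef\{Z\in\R^{n\times n}:Z\mathcal Y\subset\mathcal Y\},\qquad
\mathcal L\ldef\{X=X^T:e^{-tX}\in\mathcal S\text{ for all }t\ge0\}.
\]
The set $\mathcal Y$ is closed, so $\mathcal S$ is a closed semigroup. It contains
all $2$-products and all multiples of $I$. It therefore contains the closure
$\Gamma$ of the group generated by the reflections $R_i$, which is a compact
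group of orthogonal matrices. By the Lie product formula, $\mathcal L$ is a
closed convex cone. It contains $\pm I$, and it contains $gQ_ig^T$ for every
$g\in\Gamma$, since
\[
e^{-tgQ_ig^T}=g\,P_i^{1-e^{-t}}g^T .
\]

We claim that $-Q_i\in\mathcal L$. Otherwise there is a linear functional $\ell$
that is nonnegative on $\mathcal L$ and has $\ell(Q_i)>0$. Necessarily
$\ell(I)=0$. The Haar average $\bar Q=\int_\Gamma gQ_ig^T\,dg$ is symmetric and
commutes with every $R_j$. Its eigenspaces are common invariant subspaces, so
$\bar Q$ is a multiple of $I$ and $\ell(\bar Q)=0$. But
$g\mapsto\ell(gQ_ig^T)$ is continuous, nonnegative and positive at $g=I$, so its
integral $\ell(\bar Q)$ is positive. This contradiction proves the claim.

It follows that $Q_i=\lim_{t\to\infty}e^{-t}e^{tQ_i}$ belongs to $\mathcal S$.
For $y\in\mathcal Y$ we thus have $Q_iy\in\mathcal Y$, and
\[
0\le\ip{R_iQ_iy}{Q_iy}=-\norm{Q_iy}^2
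\]
for every $i$. Hence $y\in\M=\{0\}$.

We now return to the original family. By the last assertion of
Proposition~\ref{prp:criterion}, the set of $\omega\in(1,2]$ that admit an exact
product is the nonempty interval $(\omega_c,2]$. This gives $\omega_c<2$, and (ii)
follows from the equivalence of (a) and (b). It remains to prove (i). Fix
$\omega\in(\omega_c,2]$.

\medskip\noindent\textbf{Step 2: a block that can absorb perturbations.}
Let $\g$ be the Lie algebra generated by $Q_1,\dots,Q_m$, and let $\mathcal G$ be
the corresponding connected Lie subgroup of $GL_n(\R)$, with its own manifold
structure. The algebra $\g$ is closed under transposition. It is also invariant
under conjugation by $P_i+\lambda Q_i$ for every $\lambda\neq0$. This is clear for
$\lambda>0$, when the matrix equals $e^{(\ln\lambda)Q_i}$, and it extends to
$\lambda<0$ because the conjugate is a Laurent polynomial in $\lambda$.

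For a word $h=e^{-t_LQ_{i_L}}\cdots e^{-t_1Q_{i_1}}$ with all $t_l>0$, let
$\mathcal T(h)\subset\g$ be the span of the matrices
$(\partial h/\partial t_l)h^{-1}$. Two such words satisfy
\[
\mathcal T(gh)=\mathcal T(g)+g\mathcal T(h)g^{-1}.
\]
Fix $h$ with $\dim\mathcal T(h)$ maximal. Then
$g^{-1}\mathcal T(g)g\subset\mathcal T(h)$ for every word $g$. Applying this to
$e^{-Q_i}g$ shows that $g^{-1}Q_ig\in\mathcal T(h)$ for all $i$ and all words
$g$, including the empty one. Differentiate once with respect to each time in
$g$, and let the times tend to zero. This produces all iterated commutators of
the $Q_i$, so $\mathcal T(h)=\g$. The reversed word satisfies
$\mathcal T(h^T)=(h^{-1}\g h)^T=\g$ as well. Both words are products of relaxed
projections with parameters $1-e^{-t_l}\in(0,1)$.

\medskip\noindent\textbf{Step 3: an exact product containing such blocks.}
Call a factor \emph{unrelaxed} if its parameter is $1$. All other factors are
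invertible. Call an $\omega$-product \emph{padded} if $h$ or $h^T$ occurs as a
block between any two of its unrelaxed factors. The empty product is padded. Let
$E$ be a padded product of least rank, and suppose that $hE\M^\perp$ contains a
vector $x\neq0$.

Apply an exact $\omega$-product to $x$, one factor at a time, and let $Wx$ be the
last nonzero iterate. Then $P_iWx=0$ for some $i$, so
$\ip{P_i^\omega Wx}{Wx}=-\beta\norm{Wx}^2<0$. The inequality is strict, so we may
perturb $W$ to have no unrelaxed factor. By Lemma~\ref{lem:rank}, applied to
$hE$, some product
\[
E^Th^TW^TP_i^\alpha WhE
\]
has smaller rank than $E$. It is padded, which is a contradiction. Hence $E$ is
exact.

\medskip\noindent\textbf{Step 4: cyclic order.}
Delete the factors of $E$ with parameter zero. Then insert factors
$e^{-\epsilon Q_i}$, which have parameter $1-e^{-\epsilon}$, until the indices form
complete sweeps $1,\dots,m$.

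Consider the segment strictly between two consecutive unrelaxed factors. Write it
as $F(t,\epsilon)$, where $t$ collects the times in one of its blocks $h$ or
$h^T$, and let $t^0$ be their original values. The matrix
$F(t,\epsilon)F(t^0,0)^{-1}$ is a product of terms $\exp(\tau DQ_iD^{-1})$. Here
$\tau$ is $-\epsilon$ or some $t_l^0-t_l$, and $D$ is the product of the factors
of $F(t^0,0)$ to the left of the position in question. By Step 2,
$DQ_iD^{-1}\in\g$. We thus have a smooth map into $\mathcal G$ that equals $I$ at
$(t^0,0)$. The range of its derivative with respect to $t$ at this point is
$D_0\g D_0^{-1}=\g$, where $D_0$ is the product to the left of the block.

By the implicit function theorem, for small $\epsilon>0$ there is $t$ close to
$t^0$ with $F(t,\epsilon)=F(t^0,0)$. Make this correction in every segment. The
part of the product from the first to the last unrelaxed factor is then
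unchanged. It vanishes on $\M^\perp$, because $E$ does and the remaining factors
of $E$ are invertible. The new product is therefore exact, and all its parameters
lie in $(0,\omega]$.
\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:hyper}}\label{app:hyper}

\emph{The threshold.} Let $2/(1+\sigma)<\omega\le2$, so that $s<\sigma$. We show
that every $x\in\M^\perp$ is annihilated by some $\omega$-product. Applying this
to a nonzero vector in the image of $\M^\perp$ under the current product lowers
the rank. After at most $m=\dim\M^\perp$ rounds, the product is exact.

Write $x=\sum_{i\in J}y_ia_i$ with all $y_i\ne0$, and use induction on $|J|$. The
case $J=\emptyset$ is trivial. After changing the signs of the normals, we may
assume that all $y_i>0$. For $i\in J$, the map $P_i^\alpha$ changes only the
coefficient $y_i$, and it does so affinely in $\alpha$.

Suppose that all coefficients stay positive under every product of the maps
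$P_i^\omega$, $i\in J$. The closed convex cone generated by this orbit is then
nonzero and invariant under these maps. It lies in
$\{\sum_{i\in J}y_ia_i:y\ge0\}$, so it contains no line. Lemma~\ref{lem:cone}
gives $\sigma\le s$, a contradiction.

Hence some product makes a coefficient nonpositive. Stop at the first step where
this happens, and reduce the parameter of that step so that the coefficient
becomes exactly zero. The new vector has smaller support, which completes the
induction.

\emph{The length for $\omega=2$.} Let $d=|J|$, and let $C$ be one sweep of the
reflections $R_i$, $i\in J$, restricted to the span of their normals. Write the
Gram matrix of these normals as $G=I+L+L^T$, with $L$ strictly lower triangular,
and let $B=L-L^T$. Then $\norm B\le d-1$. In coefficients, the sweep
$y\mapsto y'$ satisfies $(I+2L)y'=-(I+2L^T)y$, that is,
\[
G(y'+y)=B(y-y').
\]
The map $C$ is orthogonal, so its eigenvalues have the form
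$e^{\pm\mathrm i\psi}$ with $\psi\in[0,\pi]$. Inserting an eigenvector gives
$\sigma^2\cos(\psi/2)\le(d-1)\sin(\psi/2)$. Since $\sigma\le1$, it follows that
$\sin(\psi/2)\ge\sigma^2/d$, and so $\psi\ge2\sigma^2/d$.

We now use a classical construction of polynomials with nonnegative
coefficients, cf.~\cite{Meissner}. The origin lies in the convex hull of the
points $e^{\mathrm ik\psi}$, $0\le k\le\lceil\pi/\psi\rceil$. Hence some nonzero
polynomial with nonnegative coefficients and degree at most
$\lceil\pi/\psi\rceil\le3d/\sigma^2$ vanishes at $e^{\pm\mathrm i\psi}$. The
product $f$ of these polynomials, over the distinct values of $\psi$, has degree
at most $3d^2/\sigma^2$ and satisfies $f(C)=0$.

The vectors $C^kx$, $0\le k\le\deg f$, therefore cannot all have positive
coefficients. So one coefficient is removed within $3d^3/\sigma^2$ steps. There
are at most $m$ coefficients in each of at most $m$ rounds, which gives
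$N(2)\le3m^5/\sigma^2$.
\hfill$\Box$

\end{document}
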